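# On the depth of spurious local minimizers in consistent approximations of optimal control problems

Claude

*Autonomous unpublished manuscript*

We strengthen Polak's consistency theorem for discretized optimal control by comparing the topology of the level sets of the original and discrete problems at a fixed mesh size $\Delta$. We consider fixed time problems with a compact convex control set, end point inequality constraints, and dynamics that are Lipschitz continuously differentiable in the state. In each fixed degree, the two families of level sets have the same homology up to a shift of the levels by $O(\Delta)$. The shift is $O(\Delta^2)$ when the dynamics are affine and the running costs convex in the control, and the midpoint rule is used. Neither exponent can be improved. In the second case, and without end point constraints, every discrete local minimizer whose depth exceeds a constant times $\Delta^2$ yields a local minimizer of the original problem with the same cost up to $O(\Delta^2)$. No constraint qualification, coercivity condition or regularity of the controls is assumed.

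*Key words:* Optimal control, consistent approximations, epiconvergence, local minimizers, level sets, vector balancing.

## 1. Introduction

An optimal control problem is usually solved by restricting the controls to step functions, integrating the dynamics numerically, and applying a descent method. Such a method may stop at any local minimizer of the discrete problem. It is therefore important to know whether discretization creates local minimizers that have no counterpart in the original problem. Two lines of work bear on this question.

The first is the theory of *consistent approximations*, due to Polak [12, 13]. Its main result for optimal control [12, Theorem 4.7 and Corollary 4.9] states that, under a constraint qualification, Euler discretizations converge epigraphically and their optimality functions converge as well. A limit of discrete local minimizers is then a local minimizer, provided that they have a common radius of attraction [12, Theorem 2.3]. The theory has been extended to Runge–Kutta methods in [16] and to composite problems in [14]. Related results on stable states and minimax values can be found in [2, 4]. As regards local minimizers, these are statements about limits. They do not say which local minimizers can be trusted on a given mesh.

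The second consists of *error estimates*. Trajectories can be approximated to first order in the mesh size $\Delta$ [6, 15]. Higher orders have been obtained for reachable sets of affine systems under additional conditions [17], and near solutions satisfying a coercivity condition [7]. These estimates compare individual controls. To escape from a local minimizer, however, one needs a whole path of discrete controls along which the cost hardly rises. Averaging over the cells of the mesh provides such paths for affine systems, with an error of order $\Delta$. It fails when the control enters nonlinearly.

In this paper we approximate entire families of controls. We assume a compact convex control set and dynamics that are Lipschitz continuously differentiable in the state. We show that, in each fixed degree, the level sets of the two problems have the same homology up to a shift of order $\Delta$. For affine dynamics with convex running costs, integrated by the midpoint rule, the shift is of order $\Delta^2$. These shifts bound the depth of spurious local minimizers, and both orders are attained. We know of no earlier bound of either kind for families.

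In Section 2 we define the stronger form of consistency and show that it implies epiconvergence. Section 3 contains auxiliary results. In Section 4 we prove the main result, Theorem 4.7. In Section 5 we apply it to local minimizers and show that it is sharp.

## 2. Preliminaries

Let $(\mathscr X,\rho)$ be a metric space, let $f,\psi:\mathscr X\to\mathbb R$ be continuous, and consider the problem

$$\mathrm P:\qquad \min\{f(x)\mid x\in\mathscr X,\ \psi(x)\le0\}.\tag{2.1a}$$

An approximation consists of a subset $\mathscr X_N\subset\mathscr X$ and continuous functions $f_N,\psi_N:\mathscr X_N\to\mathbb R$. We define the level sets

$$L(\alpha,\beta)\triangleq\{x\in\mathscr X\mid f(x)<\alpha,\ \psi(x)<\beta\},\tag{2.1b}$$

$$L_N(\alpha,\beta)\triangleq\{x\in\mathscr X_N\mid f_N(x)<\alpha,\ \psi_N(x)<\beta\}.\tag{2.1c}$$

When P has no inequality constraint, all conditions on $\psi$ and $\psi_N$ are to be omitted.

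For $S\subset\mathscr X$ and $r,\eta\ge0$, let $S^{r,\eta}$ be the set of $y\in\mathscr X$ such that, for some $x\in S$,

$$\rho(x,y)\le r,\qquad f(y)\le f(x)+\eta,\qquad \psi(y)\le\psi(x)+\eta.\tag{2.2}$$

Note that $L(\alpha,\beta)^{r,\eta}\subset L(\alpha+\eta,\beta+\eta)$. We write $H_j$ for singular homology with integer coefficients; the facts that we use about it can be found in [10].

**Definition 2.1.** Let $k\ge0$ be an integer. The approximation is *$k$-consistent with tolerances* $(r,\eta)$ if

(a) $|f_N-f|\le\eta$ and $|\psi_N-\psi|\le\eta$ on $\mathscr X_N$;

(b) for every $S\subset\mathscr X$ and $0\le j\le k$, inclusion induces the zero map

$$H_j(S,S\cap\mathscr X_N)\to H_j(S^{r,\eta},S^{r,\eta}\cap\mathscr X_N).\tag{2.3}$$

The two lowest degrees have elementary consequences. Degree 0 implies that every $x$ is joined to $\mathscr X_N$ by a path in $\{x\}^{r,\eta}$. Degree 1 implies that two points of $\mathscr X_N$ joined by a path in $S$ are also joined by a path in $S^{r,\eta}\cap\mathscr X_N$. Indeed, the first path is a relative cycle, and hence its boundary vanishes in $H_0(S^{r,\eta}\cap\mathscr X_N)$.

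The associated approximating problem is

$$\mathrm P_N:\qquad\min\{f_N(x)\mid x\in\mathscr X_N,\ \psi_N(x)\le2\eta\}.\tag{2.4}$$

As in [12], the $\mathrm P_N$ *converge epigraphically* to P if two conditions hold. First, every feasible $x$ is a limit of points $x_N$, feasible for $\mathrm P_N$ when $N$ is large, with $\limsup f_N(x_N)\le f(x)$. Second, if feasible points $x_N$ converge to $x$ along a subsequence, then $x$ is feasible and $\liminf f_N(x_N)\ge f(x)$ along that subsequence.

**Theorem 2.2.** (a) *If the approximations are $0$-consistent with tolerances $(r_N,\eta_N)\to(0,0)$, then the $\mathrm P_N$ converge epigraphically to* P. *If the points with $\psi<0$ are dense in the feasible set, this remains true with $2\eta_N$ replaced by $0$ in* (2.4).

(b) *Suppose that an approximation is $1$-consistent with tolerances $(r,\eta)$, and let $x\in\mathscr X_N\cap L(\alpha,\beta)$. Let $V$ and $V_N$ be the path components of $x$ in $L(\alpha,\beta)$ and in $L_N(\alpha+3\eta,\beta+3\eta)$, respectively. Then for every $y\in V$ there is a $y'\in V_N$ with*

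$$\rho(y,y')\le r,\qquad f_N(y')\le f(y)+2\eta,\qquad\psi_N(y')\le\psi(y)+2\eta.\tag{2.5}$$

(c) *Suppose that an approximation is $k$-consistent with tolerances $(r,\eta)$, and let $j<k$. Then for all $\alpha,\beta$ there are homomorphisms*

$$H_j(L_N(\alpha,\beta))\to H_j(L(\alpha+\eta,\beta+\eta)),\qquad H_j(L(\alpha,\beta))\to H_j(L_N(\alpha+3\eta,\beta+3\eta)).\tag{2.6}$$

*They commute with the maps induced by raising the levels, and their composition, in either order, is the map induced by raising both levels by $4\eta$.*

**Proof.** By degree 0, every $y\in\mathscr X$ is joined in $\{y\}^{r,\eta}$ to a point $y'\in\mathscr X_N$, and this point satisfies (2.5).

(a) The first condition follows from (2.5), and the second from Definition 2.1(a) and continuity. If $\psi(y)<0$, then $\psi_N(y')<0$ for large $N$, so a diagonal argument gives the last assertion.

(b) The points $x,y'\in\mathscr X_N$ are joined in $L(\alpha+\eta,\beta+\eta)$. By degree 1 they are joined in $L(\alpha+2\eta,\beta+2\eta)\cap\mathscr X_N$, which is contained in $L_N(\alpha+3\eta,\beta+3\eta)$.

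(c) The first map is induced by inclusion. For the second, let $L^i\triangleq L(\alpha+i\eta,\beta+i\eta)$ and $M^i\triangleq L^i\cap\mathscr X_N$. A class $\zeta\in H_j(L^0)$ vanishes in $H_j(L^1,M^1)$, so its image in $H_j(L^1)$ comes from some $\zeta'\in H_j(M^1)$. Two choices of $\zeta'$ differ by the boundary of a class in $H_{j+1}(L^1,M^1)$, and that class vanishes in $H_{j+1}(L^2,M^2)$. Hence the image of $\zeta'$ in $H_j(M^2)$ depends only on $\zeta$. The inclusion $M^2\subset L_N(\alpha+3\eta,\beta+3\eta)$ now defines the second map. Its stated properties follow because any choice of $\zeta'$ may be used. □

Part (c) is an *interleaving* in the sense of [3]. It is what we mean by saying that the level sets have the same homology up to a shift.

For the semi-infinite problems of [12] we have $\mathscr X_N=\mathscr X$, and Definition 2.1(b) is automatic. The difficulty lies in optimal control, where the decision variable itself is discretized.

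## 3. Signed sums and parametrized fixed points

Our first lemma is a version of the rounding argument of Bárány and Grinberg [1]. All norms on finite dimensional spaces are Euclidean.

**Lemma 3.1.** *Let $M$ be even, let $z_1,\dots,z_M\in\mathbb R^p$ have norm at most $1$, and let $c'\in[-1,1]^M$ satisfy $\sum c'_j=0$. Then there is a $c\in\{-1,1\}^M$ with $\sum c_j=0$ and*

$$\Big\|\sum_{j\le i}(c_j-c'_j)z_j\Big\|\le2(p+1),\qquad i=1,\dots,M.$$

**Proof.** Call an entry fractional if it lies in $(-1,1)$. Only fractional entries will be changed. Starting from $c^0=c'$, we construct $c^i\in[-1,1]^M$ such that $c^i_j=c'_j$ for $j>i$, at most $p+1$ of the first $i$ entries are fractional, and $\sum_{j\le i}(c^i_j-c'_j)(1,z_j)=0$.

If $p+2$ of the first $i$ entries of $c^{i-1}$ are fractional, the corresponding vectors $(1,z_j)$ are linearly dependent. We then move these entries along a dependence until one of them reaches $\pm1$. Otherwise we set $c^i=c^{i-1}$.

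Finally, while $c^M$ has two fractional entries, we move them by opposite amounts until one reaches $\pm1$. A single fractional entry cannot remain, because $M$ is even and the sum is zero. The resulting $c$ differs from $c^i$ in at most $p+1$ of the first $i$ entries, which gives the bound. □

Next, let $v_1,\dots,v_M\in\mathbb R^d$ have norm at most 1, and let $\omega$ be a skew-symmetric bilinear form with $|\omega(v,w)|\le\|v\|\|w\|$. For $c\in\mathbb R^M$, define

$$S_i(c)\triangleq\sum_{j\le i}c_jv_j,\qquad |c|_S\triangleq\max_i\|S_i(c)\|,\qquad Q(c)\triangleq\sum_{j<i}c_jc_i\,\omega(v_j,v_i).\tag{3.1}$$

Then

$$Q(c+e)=Q(c)+Q(e)+\sum_ie_il_i(c),\tag{3.2}$$

where $l_i(c)\triangleq\omega(S_{i-1}(c),v_i)+\omega(v_i,S_M(c)-S_i(c))$ satisfies $|l_i(c)|\le3|c|_S$.

The following lemma reverses the sign of $Q$, up to a bounded error. Its proof keeps a covariance matrix constant, a device suggested by the stationary random walks of [11].

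**Lemma 3.2.** *Suppose that $e\in[-2,2]^M$ and $|e|_S\le D$, and let $R\triangleq3(2dD+2d+1)$. Then there is a $b\in[-\frac12,\frac12]^M$ with $|b|_S\le2R$ and $Q(b)\le-Q(e)+2R^2$.*

**Proof.** Let $w_i\triangleq S_i(e)$. We construct $d\times d$ matrices $A_0=RI$ and $A_i=A_{i-1}+v_ig_i^{\mathrm T}$ such that

$$A_iA_i^{\mathrm T}+d\,w_iw_i^{\mathrm T}=R^2I.\tag{3.3}$$

Suppose that (3.3) holds for $i-1$. Since $R^2\ge2dD^2$, the operator norm of $A_{i-1}^{-1}$ is at most $\sqrt2/R$. Hence, for $\tau\in[-(2d+1),0]$, the vector

$$g(\tau)\triangleq A_{i-1}^{-1}(\tau v_i-d\,e_iw_{i-1})$$

has norm at most $\frac12$. With $g_i=g(\tau)$, the left side of (3.3) equals

$$R^2I+\big(2\tau+\|g(\tau)\|^2+d\,e_i^2\big)v_iv_i^{\mathrm T}.$$

The scalar in parentheses is nonnegative at $\tau=0$ and negative at $\tau=-(2d+1)$. We choose $\tau$ so that it vanishes.

For $a=1,\dots,d$, let $b^a_i$ be the $a$th entry of $g_i$. The $a$th column of $A_i$ is the $a$th column of $RI$ plus $S_i(b^a)$. It has norm at most $R$ by (3.3), so $|b^a|_S\le2R$. Expanding $A_{i-1}g_i$ by columns, we obtain

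$$\sum_{a=1}^d\big(Q(b^a)-2R^2\big)\le\sum_i\omega(A_{i-1}g_i,v_i)=-d\sum_ie_i\,\omega(w_{i-1},v_i)=-d\,Q(e).$$

Hence one of the $b^a$ has the required properties. □

**Lemma 3.3.** *There is a constant $C(d)$, depending only on $d$, such that for even $M$ there is a $c\in\{-1,1\}^M$ with $\sum c_j=0$, $|c|_S\le C(d)$ and $Q(c)\le C(d)$.*

**Proof.** After replacing $v_j$ by $(1,v_j)/\sqrt2$, increasing $d$ by one, and letting $\omega$ ignore the new coordinate, we may assume that $|\sum b_j|\le\sqrt2\,|b|_S$ for all $b$.

Let $D\triangleq3(d+2)$, and let $e^*$ maximize $Q$ on the compact set $\{e\in[-2,2]^M\mid |e|_S\le D\}$. Apply Lemma 3.2 to $e^*$ to obtain $b$, and let $c'$ be obtained by subtracting from each entry of $b$ the mean of its entries. Then $c'\in[-1,1]^M$, $\sum c'_j=0$, and $\sum|c'_j-b_j|\le3R$. By (3.2), there is a $C>0$, depending only on $d$, such that

$$|c'|_S\le C,\qquad Q(c')\le-Q(e^*)+C.$$

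Now apply Lemma 3.1 with $z_j=(v_j,\,l_j(c')/(3C))/\sqrt2$. The difference $e=c-c'$ lies in $[-2,2]^M$ and satisfies $|e|_S\le D$ and $|\sum e_jl_j(c')|\le3CD$. In particular, $Q(e)\le Q(e^*)$. Hence $|c|_S\le C+D$ and, by (3.2), $Q(c)\le C+3CD$. □

Our last lemma is a form of Dold's fixed point transfer [5]. Let $(Z,Z_0)$ be a compact polyhedral pair, and let $B\subset\mathbb R^n$ be compact and convex with $0$ in its interior. We identify $B$ with a cube by a homeomorphism, and triangulate $Z\times B$ so that $Z_0\times B$ and $Z\times\partial B$ are subcomplexes.

**Lemma 3.4.** *Let $G:Z\times B\to\mathbb R^n$ be continuous, and suppose that $\lambda\ne tG(z,\lambda)$ for all $z\in Z$, $\lambda\in\partial B$ and $t\in[0,1]$. Let $W$ be the union of the closed simplices containing a solution of $G(z,\lambda)=\lambda$. Then the projection onto $Z$ maps $H_j(W,W\cap(Z_0\times B))$ onto $H_j(Z,Z_0)$ for every $j$.*

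**Proof.** Let $Y\triangleq Z_0\times B$, and let $W'$ be the union of the closed simplices containing no solution. Then $W\cup W'=Z\times B$ and $Z\times\partial B\subset W'$. Let $\chi\in H^n(Z\times B,W')$ be the pullback, under $(z,\lambda)\mapsto\lambda-G(z,\lambda)$, of a generator of $H^n(\mathbb R^n,\mathbb R^n\setminus\{0\})$.

Given $\zeta\in H_j(Z,Z_0)$, consider $\zeta\times[B]$, where $[B]$ generates $H_n(B,\partial B)$. By excision, its image in $H_{j+n}(Z\times B,Y\cup W')$ comes from a class in $H_{j+n}(W,W\cap(Y\cup W'))$. The cap product of that class with the restriction of $\chi$ lies in $H_j(W,W\cap Y)$. By naturality, its image in $H_j(Z\times B,Y)$ is the cap product of $\zeta\times[B]$ with the restriction of $\chi$ to $(Z\times B,Z\times\partial B)$.

The homotopy $\lambda-tG$ shows that this restriction is the pullback of a generator of $H^n(B,\partial B)$. Hence the class that we have constructed projects to $\pm\zeta$. □

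## 4. Consistency in every degree for optimal control

Let $\mathscr U$ be the set of measurable controls $u:[0,1]\to U$, where $U\subset\mathbb R^m$, with the $L_2$ topology. Let $x^u$ be the solution of

$$\dot x(t)=h(x(t),u(t)),\qquad x(0)=\xi\in\mathbb R^n,\tag{4.1a}$$

and let $E(u)\triangleq x^u(1)$. With $f(u)\triangleq g^0(E(u))$ and $\psi(u)\triangleq\max_{1\le j\le q}g^j(E(u))$, we consider

$$\mathrm{CP}:\qquad\min\{f(u)\mid u\in\mathscr U,\ \psi(u)\le0\}.\tag{4.1b}$$

The following assumption is in force from now on. It is implied by the hypotheses on CP in [12].

**Assumption 4.1.** (i) The set $U$ is nonempty, compact and convex.

(ii) The functions $h$ and $h_x$ are continuous on $\mathbb R^n\times U$, and $h_x$ is Lipschitz continuous in $x$ on bounded sets, uniformly in the control. There is a $K$ such that $\|h(x,w)\|\le K(1+\|x\|)$ on $\mathbb R^n\times U$.

(iii) The functions $g^j$ are locally Lipschitz continuous.

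For the second order estimate we will need more.

**Assumption 4.2.** For some $\ell\in\{0,\dots,n\}$, the first $\ell$ components of $h$ are convex in the control and the others are affine in the control. The function $h$ does not depend on the first $\ell$ components of $x$, and every $g^j$ is nondecreasing in each of them.

Thus the first $\ell$ states are running costs, and $\ell=0$ gives a general affine system. For $y\in\mathbb R^n$, let $y^+$ be obtained by replacing the negative entries among the first $\ell$ by zero. Under Assumption 4.2, there is a constant $C_g$ such that

$$f(v)-f(u),\ \ \psi(v)-\psi(u)\ \le\ C_g\|(E(v)-E(u))^+\|\qquad\forall u,v\in\mathscr U.\tag{4.2}$$

For $N\ge1$, let $\Delta\triangleq2^{-N}$, and let $\mathscr U_N$ be the set of controls that are constant on each cell $[i\Delta,(i+1)\Delta)$. Averaging over the cells defines a continuous map $\Pi_N:\mathscr U\to\mathscr U_N$. We define $f_N$ and $\psi_N$ on $\mathscr U_N$ by replacing $E(u)$ with the final state given by Euler's method or by the midpoint rule, respectively:

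$$x_{i+1}=x_i+\Delta h(x_i,u_i),\qquad x_{i+1}=x_i+\Delta h\big(x_i+\tfrac12\Delta h(x_i,u_i),u_i\big).\tag{4.3}$$

All continuous and discrete trajectories lie in a fixed bounded set. Since the control is constant on each cell, the usual local error estimates show that $f_N-f$ and $\psi_N-\psi$ are $O(\Delta)$ on $\mathscr U_N$ for Euler's method and $O(\Delta^2)$ for the midpoint rule. Here and below, implied constants may depend on the problem data and on the parameter $\kappa$ introduced in (4.5). They do not depend on $N$, on the controls, or on the vector $\lambda$.

To define a metric, let $\hat h(x,w)\triangleq(h(x,w),h_x(x,w),w,\|w\|^2)$ and

$$\hat x^u(t)\triangleq(\xi,0,0,0)+\int_0^t\hat h(x^u,u)\,ds,\qquad\rho(u,v)\triangleq\max_{t\in[0,1]}\|\hat x^u(t)-\hat x^v(t)\|.\tag{4.4}$$

The first block of $\hat x^u$ is $x^u$. The metric $\rho$ induces the $L_2$ topology. Indeed, $L_2$ convergence implies $\rho$-convergence by Gronwall's inequality, while convergence of the last two blocks gives weak convergence and convergence of the norms.

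For $u\in\mathscr U$, $\lambda\in\mathbb R^n$ with $\|\lambda\|\le1$, and $\kappa>0$, let

$$T(u,\lambda,\kappa)\triangleq\{v\in\mathscr U\mid\rho(u,v)\le\kappa\Delta,\ \langle\lambda,E(v)-E(u)\rangle\le\kappa\Delta^2\},\tag{4.5}$$

and let $T_N(u,\lambda,\kappa)\triangleq T(u,\lambda,\kappa)\cap\mathscr U_N$. We will show that these sets are nonempty and can be contracted within larger sets of the same kind. Given $u$ and $\lambda$, we denote by $p$ the solution of

$$\dot p=-h_x(x^u,u)^{\mathrm T}p,\qquad p(1)=\lambda.\tag{4.6}$$

**Lemma 4.3.** *There is a $\kappa_0$ such that $T_N(u,\lambda,\kappa_0)\ne\emptyset$ for all $N$, all $u\in\mathscr U$ and all $\|\lambda\|\le1$.*

**Proof.** First suppose that $u\in\mathscr U_{N+1}$, and write $x=x^u$. Let $u_1,\dots,u_M$ be the values of $u$ on its $M=2^{N+1}$ cells, whose left end points we denote by $t_j$. Let

$$a_j\triangleq h(x(t_j),u_j),\qquad b_j\triangleq h_x(x(t_j),u_j)^{\mathrm T}p(t_j).$$

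Apply Lemma 3.3, after a fixed rescaling, to the vectors $v_j=(1,\hat h(x(t_j),u_j),b_j)$ and the skew form that pairs the blocks $a$ and $b$. We obtain signs $c_j$ with zero sum such that

$$\max_i\Big\|\sum_{j\le i}c_jv_j\Big\|=O(1),\qquad\sum_{j<i}c_jc_i\big(\langle a_j,b_i\rangle-\langle b_j,a_i\rangle\big)\le O(1).\tag{4.7a}$$

Let $a(t),b(t),c(t)$ be the corresponding step functions. Since (4.7a) is unchanged when all signs are reversed, we may assume that

$$\int_0^1c\,\langle p,h(x,u)\rangle\,dt\le0.\tag{4.7b}$$

Delete the cells with $c_j=-1$ and double the length of the others. This produces a control $v\in\mathscr U_N$. The operation is a change of time, of the kind used in [8], given by $\theta(t)\triangleq\int_0^t(1+c)\,ds=t+O(\Delta)$, with $\theta(1)=1$. Setting $y\triangleq x^v\circ\theta$, we have

$$\hat x^v(\theta(t))-\hat x^u(t)=\int_0^tc\,\hat h(x,u)\,ds+\int_0^t(1+c)\big[\hat h(y,u)-\hat h(x,u)\big]\,ds.$$

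The first integral is $O(\Delta)$ by (4.7a), because $\hat h(x,u)$ varies by $O(\Delta)$ on each cell. Gronwall's inequality shows that the left side is $O(\Delta)$. Hence $e\triangleq y-x=O(\Delta)$ and $\rho(u,v)=O(\Delta)$.

Let $\bar a(t)\triangleq\int_0^tca\,ds$ and $\bar b(t)\triangleq\int_0^tcb\,ds$; both are $O(\Delta)$. Since $\dot e=c\,h(x,u)+(1+c)h_x(x,u)e+O(\Delta^2)$, (4.6) gives

$$\frac d{dt}\langle p,e\rangle=c\,\langle p,h(x,u)\rangle+\langle cb,e\rangle+O(\Delta^2).\tag{4.7c}$$

Both $e-\bar a$ and its derivative are $O(\Delta)$, so integration by parts gives $\int_0^1\langle cb,e-\bar a\rangle\,dt=O(\Delta^2)$. Furthermore,

$$\int_0^1\langle cb,\bar a\rangle\,dt=\tfrac12\langle\bar a(1),\bar b(1)\rangle+\frac1{2M^2}\sum_{j<i}c_jc_i\big(\langle a_j,b_i\rangle-\langle b_j,a_i\rangle\big)\le O(\Delta^2).$$

Integrating (4.7c) and using (4.7b), we conclude that $\langle\lambda,E(v)-E(u)\rangle\le O(\Delta^2)$.

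For general $u$, choose $N'>N$ such that $\rho(u,\Pi_{N'}u)\le\Delta^2$. Starting from $\Pi_{N'}u$, apply the construction $N'-N$ times with the same $\lambda$. The errors are bounded by geometric series with sums $O(\Delta)$ and $O(\Delta^2)$. □

If Assumption 4.2 holds, let $\Lambda\triangleq\{\lambda\mid\|\lambda\|\le1,\ \lambda=\lambda^+\}$. Otherwise let $\Lambda\triangleq\{0\}$. For fixed $u$ and $\lambda$, define

$$F_v(t)\triangleq\langle p(t),x^v(t)-x^u(t)\rangle,\qquad v\in\mathscr U.$$

These functions have a common Lipschitz constant, $F_v(0)=0$, and $F_v(1)=\langle\lambda,E(v)-E(u)\rangle$.

**Lemma 4.4.** *Let $\lambda\in\Lambda$, let $\rho(u,v_i)\le\kappa\Delta$ for $i=1,\dots,4$, and let $0=s_0\le\dots\le s_4=1$. Let $v$ be equal to $v_i$ on $(s_{i-1},s_i)$.*

(a) *We have $\rho(u,v)=O(\Delta)$ and*

$$F_v(1)=\sum_{i=1}^4\big[F_{v_i}(s_i)-F_{v_i}(s_{i-1})\big]+O(\Delta^2).\tag{4.8}$$

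(b) *If all $v_i\in\mathscr U_N$, then $\rho(u,\Pi_Nv)=O(\Delta)$ and $\langle\lambda,E(\Pi_Nv)-E(v)\rangle\le O(\Delta^2)$.*

**Proof.** (a) On $[s_{i-1},s_i]$, the functions $\hat x^v$ and $\hat x^{v_i}$ satisfy the same differential equation. By induction on $i$ and Gronwall's inequality, they differ there by $O(\Delta)$. This bounds $\rho(u,v)$.

On the same interval, $e\triangleq x^v-x^{v_i}$ and $\dot e$ are $O(\Delta)$. Let $J$ be the second block of $\hat x^{v_i}-\hat x^u$, so that $J=O(\Delta)$ and $\dot J=h_x(x^{v_i},v_i)-h_x(x^u,u)$. Then

$$\frac d{dt}(F_v-F_{v_i})=\frac d{dt}\langle p,e\rangle=\langle p,\dot Je\rangle+O(\Delta^2).$$

Integration by parts shows that the integral of the right side over the interval is $O(\Delta^2)$. Summing over $i$ gives (4.8).

(b) The controls $v$ and $w\triangleq\Pi_Nv$ differ on at most three cells, so $\rho(v,w)=O(\Delta)$. If $\Lambda=\{0\}$, nothing remains to be proved. Under Assumption 4.2, write

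$$x^w(t)-x^v(t)=R(t)+\int_0^t\big[h(x^w,w)-h(x^v,w)\big]\,ds,\qquad R(t)\triangleq\int_0^t\big[h(x^v,w)-h(x^v,v)\big]\,ds.$$

On each of the three cells, freeze $x^v$ at the left end point and apply Jensen's inequality. This shows that $\|R(1)^+\|=O(\Delta^2)$. It also shows that the last $n-\ell$ components of $R$ are $O(\Delta^2)$ outside these cells, while inside them they are $O(\Delta)$.

By Gronwall's inequality, the last $n-\ell$ components of $x^w-x^v$ therefore have $L_1$ norm $O(\Delta^2)$. Since $h$ depends on no other components, $E(w)-E(v)=R(1)+O(\Delta^2)$. The result follows because $\lambda=\lambda^+$. □

The next lemma takes us from single controls to families. The choice of the point $a$ in its proof is that of the cycle lemma [9].

**Lemma 4.5.** *For every $\kappa\ge\kappa_0$ there is a $\kappa'\ge\kappa$ such that, for all $N$, $u\in\mathscr U$ and $\lambda\in\Lambda$, the inclusions*

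$$T(u,\lambda,\kappa)\to T(u,\lambda,\kappa'),\qquad T_N(u,\lambda,\kappa)\to T_N(u,\lambda,\kappa')$$

*are homotopic to constant maps.*

**Proof.** Let $Y$ be either of the two domains, and let $\mu(t)\triangleq\inf_{v\in Y}F_v(t)$. Choose $0=t_0<\dots<t_I=1$ so that every $F_v$, and hence $\mu$, varies by at most $\Delta^2$ on each $[t_{i-1},t_i]$. Choose $w_i\in Y$ with $F_{w_i}(t_i)\le\mu(t_i)+\Delta^2$. Then

$$\mu(t)\le F_{w_i}(t)\le\mu(t)+3\Delta^2,\qquad t\in[t_{i-1},t_i].\tag{4.9}$$

We deform every $v\in Y$ to $w_I$ by carrying out the following two steps for $i=1,\dots,I$, omitting the second when $i=I$.

*Step 1.* Use $w_i$ on $[0,t]$ and $v$ on $(t,1]$, and let $t$ increase from $t_{i-1}$ to $t_i$. By (4.9), the sum in (4.8) is

$$F_{w_i}(t)+F_v(1)-F_v(t)\le F_v(1)+3\Delta^2.$$

*Step 2.* Keep $v$ on $(t_i,1]$, and replace $w_i$ by $w_{i+1}$ on $[0,t_i]$ as follows. Let $\phi\triangleq F_{w_{i+1}}-F_{w_i}$, and let $a$ maximize $\phi$ on $[0,t_i]$. First make the replacement on $[a,s]$, with $s$ increasing from $a$ to $t_i$. This changes the sum in (4.8) by $\phi(s)-\phi(a)\le0$. Then make it on $[0,s]$ as well, with $s$ increasing from $0$ to $a$. By (4.9), the total change is now

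$$\phi(s)+\phi(t_i)-\phi(a)\le\phi(t_i)\le3\Delta^2.$$

None of these choices depends on $v$, so the deformation is jointly continuous in $v$ and its parameter. Each intermediate control consists of at most four pieces of controls in $Y$, and its sum in (4.8) is at most $(\kappa+6)\Delta^2$. Lemma 4.4(a) now proves the assertion for $T$. For $T_N$, we compose the deformation with $\Pi_N$ and use Lemma 4.4(b). □

**Lemma 4.6.** *For every $k$ there is a $C_k\ge1$, independent of $N$, with the following property. Let $(Z,Z_0)$ be a compact polyhedral pair with $\dim Z\le k$. Let $\gamma:Z\to\mathscr U$ and $\lambda:Z\to\Lambda$ be continuous, with $\gamma(Z_0)\subset\mathscr U_N$. Then there is a continuous $\Gamma:Z\times[0,1]\to\mathscr U$ such that $\Gamma(z,s)=\gamma(z)$ whenever $s=0$ or $z\in Z_0$, and*

$$\Gamma(z,1)\in\mathscr U_N,\qquad\Gamma(z,s)\in T(\gamma(z),\lambda(z),C_k)\qquad\forall z,s.$$

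**Proof.** Write $T(z,\kappa)$ for $T(\gamma(z),\lambda(z),\kappa)$, and similarly for $T_N$. Since $E$ is bounded, we can triangulate $(Z,Z_0)$ so finely that

$$T(z,\kappa)\subset T(z',\kappa+1)\tag{4.10}$$

for all $\kappa$ whenever $z$ and $z'$ lie in a common simplex.

We first construct $\Gamma(\cdot,1)$. On $Z_0$ it equals $\gamma$, and at the other vertices we use Lemma 4.3. Suppose that it has been defined on the boundary of a simplex $\sigma\not\subset Z_0$, with $\Gamma(z,1)\in T_N(z,\kappa)$, and fix $z_\sigma\in\sigma$. By (4.10), the boundary is mapped into $T_N(z_\sigma,\kappa+1)$. By Lemma 4.5, the map extends over $\sigma$ with values in $T_N(z_\sigma,(\kappa+1)')$. Hence $\Gamma(z,1)\in T_N(z,(\kappa+1)'+1)$ on $\sigma$. Proceeding by dimension, we increase the constant at most $k$ times.

Now $\Gamma$ is prescribed on $Z\times\{0,1\}$ and on $Z_0\times[0,1]$. We extend it over the cells $\sigma\times[0,1]$ in the same way, with $T$ in place of $T_N$. This takes at most $k+1$ further increases. □

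We can now prove our main result.

**Theorem 4.7.** *Suppose that Assumption* 4.1 *is satisfied. For every $k\ge0$ there is a $K_k<\infty$ such that the following statements hold for all $N\ge1$.*

(a) *With either integration rule in* (4.3), *the approximation $(\mathscr U_N,f_N,\psi_N)$ to* CP *is $k$-consistent with tolerances $(K_k\Delta,K_k\Delta)$.*

(b) *If Assumption* 4.2 *also holds and the midpoint rule is used, then it is $k$-consistent with tolerances $(K_k\Delta,K_k\Delta^2)$.*

**Proof.** Definition 2.1(a) was verified after (4.3). Let $S\subset\mathscr U$ and $j\le k$. Every class in $H_j(S,S\cap\mathscr U_N)$ has the form $\gamma_*\zeta$, where $(Z,Z_0)$ is a compact polyhedral pair of dimension at most $j$, $\zeta\in H_j(Z,Z_0)$, and $\gamma:(Z,Z_0)\to(S,S\cap\mathscr U_N)$ is continuous.

(a) Apply Lemma 4.6 with $\lambda=0$. The functions $f$ and $\psi$ are Lipschitz continuous with respect to $\rho$, so the homotopy takes place in $S^{r,\eta}$ with $r$ and $\eta$ of order $C_k\Delta$. It is fixed on $Z_0$ and ends in $\mathscr U_N$. Hence (2.3) sends $\gamma_*\zeta$ to zero.

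(b) Lemma 4.6 controls only one linear functional of the end point. We therefore make this functional an additional parameter and determine it by a fixed point equation. Choose $R>\operatorname{diam}E(\mathscr U)/\Delta^2$, and let

$$B\triangleq\{\lambda\in\mathbb R^n\mid\|\lambda^+\|\le1,\ \lambda^i\ge-R\text{ for }i\le\ell\}.$$

This set is compact and convex, with $0$ in its interior. Apply Lemma 4.6 to the pair $(Z\times B,Z_0\times B)$ and the maps $(z,\lambda)\mapsto\gamma(z)$ and $(z,\lambda)\mapsto\lambda^+$. Denote the result by $\Gamma(z,s,\lambda)$, let $C\triangleq C_{k+n}$, and define

$$G(z,s,\lambda)\triangleq\frac{E(\Gamma(z,s,\lambda))-E(\gamma(z))}{2C\Delta^2}.\tag{4.11a}$$

Then $\langle\lambda^+,G\rangle\le\frac12$ and $\|G\|<R$. Let $\lambda\in\partial B$ and $t\in[0,1]$. If $\|\lambda^+\|=1$, then $\langle\lambda^+,\lambda-tG\rangle\ge\frac12$. Otherwise $\lambda^i=-R$ for some $i$. In both cases $\lambda\ne tG$.

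Let $Y_0\triangleq Z\times\{0\}$ and $Y_1\triangleq(Z\times\{1\})\cup(Z_0\times[0,1])$. We apply Lemma 3.4 to the pair $(Z\times[0,1],Y_0\cup Y_1)$. We use a triangulation in which both $Y_i\times B$ are subcomplexes, and which is so fine that $\|G-\lambda\|\le1$ on $W$. Then $\|G^+\|\le2$ on $W$, and hence

$$\rho(\Gamma,\gamma(z))\le C\Delta,\qquad\|(E(\Gamma)-E(\gamma(z)))^+\|\le4C\Delta^2\qquad\text{on }W.\tag{4.11b}$$

Let $W_i\triangleq W\cap(Y_i\times B)$, $r\triangleq C\Delta$ and $\eta\triangleq4CC_g\Delta^2$. By (4.2) and (4.11b), $\Gamma$ maps $(W,W_1)$ into $(S^{r,\eta},S^{r,\eta}\cap\mathscr U_N)$.

By Lemma 3.4, the product of $\zeta$ with the fundamental class of $[0,1]$ lifts to $H_{j+1}(W,W_0\cup W_1)$. Let $\zeta_0$ be the boundary of this lift in

$$H_j(W_0\cup W_1,W_1)\cong H_j(W_0,W_0\cap W_1).$$

By exactness, $\zeta_0$ vanishes in $H_j(W,W_1)$. By naturality, it projects to $\pm\zeta$ in $H_j(Y_0,Y_0\cap Y_1)=H_j(Z,Z_0)$. Since $\Gamma(z,0,\lambda)=\gamma(z)$, we conclude that $\pm\gamma_*\zeta=\Gamma_*\zeta_0=0$ in $H_j(S^{r,\eta},S^{r,\eta}\cap\mathscr U_N)$. □

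The constraint qualification in [12, Assumption 4.6(b)] implies the density condition in Theorem 2.2(a). Hence the case $k=0$ of part (a) already contains the epiconvergence result for CP in [12, Theorem 4.7]. With the tolerance in (2.4), no constraint qualification is needed. The information on local minimizers comes from the higher degrees, as we now show.

## 5. Local minimizers of the approximating problems

In the next two results, $(r,\eta)$ are any tolerances with which $(\mathscr U_N,f_N,\psi_N)$ is 1-consistent. By Theorem 4.7 we may take $r=\eta=K_1\Delta$. Under Assumption 4.2, with the midpoint rule, we may take $r=K_1\Delta$ and $\eta=K_1\Delta^2$.

**Theorem 5.1.** *Let $u_N\in\mathscr U_N$ satisfy $\psi_N(u_N)\le-\eta$, and let $\delta>4\eta$. Let $V_N$ and $V$ be the path components of $u_N$ in*

$$L_N(f_N(u_N)+\delta,\ \delta)\quad\text{and}\quad L(f_N(u_N)+\delta-3\eta,\ \delta-3\eta),$$

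*respectively, and let $\mu_N\triangleq\inf\{f_N(v)\mid v\in V_N,\ \psi_N(v)\le2\eta\}$.*

(a) *Every $u\in V$ that is feasible for* CP *lies within distance $r$ of $V_N$ and satisfies $f(u)\ge\mu_N-2\eta$.*

(b) *If Assumption* 4.2 *holds, then $V$ contains a local minimizer $\hat u$ of* CP *such that*

$$\mu_N-2\eta\le f(\hat u)\le f_N(u_N)+\eta.\tag{5.1}$$

**Proof.** We have $f(u_N)\le f_N(u_N)+\eta$ and $\psi(u_N)\le0$. Hence $u_N$ is feasible and belongs to both level sets. Part (a) now follows from Theorem 2.2(b).

(b) The set $V$ is open in $\mathscr U$, because $L_2$ balls in $\mathscr U$ are convex. It therefore suffices to show that $f$ attains its infimum on $\{u\in V\mid\psi(u)\le0\}$. Let $\{v_i\}$ be a minimizing sequence. We may assume that it converges weakly to some $\hat u\in\mathscr U$.

Let $w_i$ be any point of the segment from $v_i$ to $\hat u$. Then $w_i$ also converges weakly to $\hat u$. The last $n-\ell$ state equations are affine in the control, so these components of $x^{v_i}$ and $x^{w_i}$ converge uniformly to those of $x^{\hat u}$.

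For $a\le\ell$, the functional $J^a(w)\triangleq\int_0^1h^a(x^{\hat u},w)\,dt$ is convex and weakly lower semicontinuous. Consequently $J^a(w_i)\le J^a(v_i)+o(1)$. It follows that $(E(w_i)-E(v_i))^+\to0$.

Since the $w_i$ were arbitrary, (4.2) shows that $f\le f(v_i)+o(1)$ and $\psi\le o(1)$, uniformly on the segments. Thus the segments lie in $V$ for large $i$, and $\hat u$ is feasible and attains the infimum. □

Now suppose that there are no end point constraints. Since $g^0$ need not be differentiable, this case includes minimax costs and exact penalty functions. We define the *depth* of a local minimizer $u_N$ of $f_N$ as the supremum of the $\delta>0$ such that $u_N$ minimizes $f_N$ on its path component in $\{f_N<f_N(u_N)+\delta\}$, and as zero if there is no such $\delta$. If the depth exceeds $4\eta$, we can choose $\delta$ in Theorem 5.1 so that $\mu_N=f_N(u_N)$. This gives the following result.

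**Corollary 5.2.** *Suppose that there are no end point constraints, and let $u_N$ be a local minimizer of $f_N$ of depth greater than $4\eta$.*

(a) *No path in $\mathscr U$ that starts at $u_N$, and along which $f$ is nonincreasing, reaches a cost below $f_N(u_N)-2\eta$.*

(b) *If Assumption* 4.2 *holds, then* CP *has a local minimizer $\hat u$ with $|f(\hat u)-f_N(u_N)|\le2\eta$.* □

Unlike [12, Theorem 2.3(b)], this corollary concerns a single mesh and requires neither an accumulation point nor a uniform radius of attraction. The following examples show that its thresholds have the correct order. In both, $U=[0,1]$ and $\xi=0$.

**Example 5.3.** Let $n=1$, $h(x,w)=3w-2w^2$ and $g^0(x)=x$. Both integration rules are exact on $\mathscr U_N$. The control $u_N\equiv1$ has cost 1.

On $[\frac34,1]$ we have $h\ge1$, and $h=\frac98$ at $w=\frac34$. Along any path in $\mathscr U_N$ from $u_N$, the cost is therefore at least 1 until the value on some cell first reaches $\frac34$, and at that moment it is at least $1+\Delta/8$. Hence $u_N$ is a local minimizer of depth at least $\Delta/8$.

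In $\mathscr U$, however, the indicator function of $[0,\tau]$ has cost $\tau$, which gives a descending path from $u_N$ to cost 0. By Corollary 5.2(a), 1-consistency requires $\eta\ge\Delta/32$, whatever the value of $r$. Thus the order of $\eta$ in Theorem 4.7(a) cannot be improved.

In this example the optimal values of the two problems coincide, and the second order estimate of Lemma 4.3 holds. Hence cost estimates for individual controls do not determine the depth of spurious local minimizers.

**Example 5.4.** Let $n=3$, let

$$h(x,w)=(1,\ w,\ x_1w),\qquad g^0(x)=x_3-\tfrac12x_2^2-\tfrac12\big(x_2-\tfrac12\big)^2,$$

and use the midpoint rule, which is exact on $\mathscr U_N$. Assumption 4.2 holds with $\ell=0$.

Among the controls with $\int_0^1u\,dt=\tau$, the linear functional $\int_0^1tu\,dt$ is minimized only by the indicator function of $[0,\tau]$, whose cost is $-\frac12(\tau-\frac12)^2$. Hence the only local minimizers of CP are $u\equiv0$ and $u\equiv1$, both with cost $-\frac18$.

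On $\mathscr U_N$, the minimum of the same functional is the piecewise linear interpolant of $\tau^2/2$ on the mesh. With $z\triangleq|\tau-\frac12|$, it follows that

$$f_N(u)\ge\tfrac12z(\Delta-z)-\tfrac12z^2=\tfrac12z\Delta-z^2\qquad\text{whenever }z\le\Delta.\tag{5.2}$$

The right side is nonnegative on $[0,\Delta/4]$ and equals $\Delta^2/16$ at $z=\Delta/4$. Therefore the indicator function of $[0,\frac12]$, which has cost 0, is a local minimizer of $f_N$ of depth at least $\Delta^2/16$ for every $N$. By Corollary 5.2(b), 1-consistency requires $\eta\ge\Delta^2/64$. Thus the order of $\eta$ in Theorem 4.7(b) cannot be improved either.

## 6. Conclusion

We have shown that the standard discretization of an optimal control problem preserves, in each fixed degree, the homology of its level sets up to a small shift of the levels. Under Assumption 4.1 the shift is of order $\Delta$. Under Assumption 4.2, with the midpoint rule, it is of order $\Delta^2$. Degree zero recovers epiconvergence, and degree one bounds the depth of the local minimizers that discretization can create. Both orders are attained by elementary examples.

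We have not optimized the constants $K_k$, and we have not treated constraints on the state at intermediate times. Our results show that escape paths exist for a method that tolerates small increases of the cost, but they do not provide an efficient way of finding them.

## References

[1] I. Bárány and V.S. Grinberg, "On some combinatorial questions in finite-dimensional spaces," *Linear Algebra and its Applications* 41 (1981) 1–9.

[2] A. Braides and C.J. Larsen, "Γ-convergence for stable states and local minimizers," *Annali della Scuola Normale Superiore di Pisa, Classe di Scienze* (5) 10 (2011) 193–206.

[3] F. Chazal, D. Cohen-Steiner, M. Glisse, L.J. Guibas and S.Y. Oudot, "Proximity of persistence modules and their diagrams," in: *Proceedings of the 25th Symposium on Computational Geometry* (ACM, New York, 2009) pp. 237–246.

[4] M. Degiovanni and M. Marzocchi, "Limit of minimax values under Γ-convergence," *Electronic Journal of Differential Equations* (2014) No. 266.

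[5] A. Dold, "The fixed point transfer of fibre-preserving maps," *Mathematische Zeitschrift* 148 (1976) 215–244.

[6] A.L. Dontchev and E.M. Farkhi, "Error estimates for discretized differential inclusions," *Computing* 41 (1989) 349–358.

[7] A.L. Dontchev, W.W. Hager and V.M. Veliov, "Second-order Runge–Kutta approximations in control constrained optimal control," *SIAM Journal on Numerical Analysis* 38 (2000) 202–226.

[8] A.Ya. Dubovitskii and A.A. Milyutin, "Extremum problems in the presence of restrictions," *USSR Computational Mathematics and Mathematical Physics* 5(3) (1965) 1–80.

[9] A. Dvoretzky and Th. Motzkin, "A problem of arrangements," *Duke Mathematical Journal* 14 (1947) 305–313.

[10] A. Hatcher, *Algebraic Topology* (Cambridge University Press, Cambridge, 2002).

[11] Y.P. Liu, A. Sah and M. Sawhney, "A Gaussian fixed point random walk," in: *13th Innovations in Theoretical Computer Science Conference* (2022).

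[12] E. Polak, "On the use of consistent approximations in the solution of semi-infinite optimization and optimal control problems," *Mathematical Programming* 62 (1993) 385–414.

[13] E. Polak, *Optimization: Algorithms and Consistent Approximations* (Springer, New York, 1997).

[14] J.O. Royset, "Consistent approximations in composite optimization," *Mathematical Programming* 201 (2023) 339–372.

[15] M. Sandberg, "The forward Euler scheme for nonconvex Lipschitz differential inclusions converges with rate one," arXiv:0901.4811 (2009).

[16] A. Schwartz and E. Polak, "Consistent approximations for optimal control problems based on Runge–Kutta integration," *SIAM Journal on Control and Optimization* 34 (1996) 1235–1269.

[17] V.M. Veliov, "On the relationship between continuous- and discrete-time control systems," *Central European Journal of Operations Research* 18 (2010) 511–523.
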